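# Almost Sure Exact Optimality for Multi-Item Capacitated Lot Sizing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies capacitated lot sizing with N items, T periods and joint setup costs. Cost parameters are bounded, and holding rates, unit costs and capacities are bounded away from zero. Federgruen and Meissner showed that progressive interval heuristics are almost surely *asymptotically* optimal when the aggregate demand and capacity pairs are i.i.d., demand is light-tailed, and mean capacity exceeds mean demand.

In the same model, we give a heuristic which, with probability one, solves all feasible instances with large T *exactly*, in two cases. For integer demands and capacities, it takes time nearly linear in N and T. For real data it takes polynomial time, provided that capacity exceeds an explicit function of a positive demand with positive probability; this holds for Gamma and truncated Normal demand. The exponents depend on the bounds on the data and, in the second case, on the distribution, but not on N.

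If both conditions are dropped, exact solution is NP-hard, but the heuristic remains asymptotically optimal in nearly linear time. With a polynomial running time of higher degree, it is asymptotically optimal for any demand process with a positive long-run rate. The results extend to items with a limited shelf life.

## 1 Introduction

This paper gives conditions under which random multi-item capacitated lot sizing problems can be solved to optimality in polynomial time. In the problem, called (P), N items share one facility over T periods, and known demands must be met on time. An order may contain any mix of items up to the capacity of its period, and it incurs a setup cost that does not depend on the mix. Procurement and holding costs are linear, at rates that vary by item and period.

FLORIAN ET AL. (1980) proved that (P) is NP-hard for one item. FEDERGRUEN ET AL. (2007) analyzed *progressive interval heuristics*, which advance through the horizon with τ free setup variables at a time. They proved asymptotic optimality for uniformly bounded demands and capacities with a guaranteed capacity slack.

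FEDERGRUEN and MEISSNER (2005) replaced these conditions by a probabilistic model, stated as (A) in §2, in which the aggregate demand and capacity pairs are i.i.d. Their Theorem 1 concerns the Strict Partitioning heuristic (SP) with τ of order $(\log T)^\zeta$, $\zeta>1$. It states that the relative optimality gap tends to zero almost surely (a.s.), with running time $O(NT^{1+\zeta}\log\log T)$. (The derivation allows $2^\tau$ branch-and-bound nodes per interval, which is superpolynomial for this τ. We compare with the bound as stated.)

We strengthen this theorem with a *multi-state* heuristic (MS), which retains several end states for each interval where (SP) retains one. For feasible instances with costs and capacities as in the abstract, we prove the following.

1. **Exact optimality for integer data.** Under (A), with integer demands and capacities, (MS) is a.s. optimal for all large T. It runs in $O(N\log(2N)\,T(\log T)^{O(1)})$ time.
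2. **Exact optimality for real data.** Under (A) and a condition (B) on the support of the distribution, (MS) is a.s. optimal for all large T, in polynomial time. For any fixed $\varepsilon>0$, time $O(N\log(2N)\,T^{1+\varepsilon})$ already makes the relative gap decay as a power of T.
3. **A rate under (A) alone.** The relative gap is a.s. $O(1/\tau)$ for τ growing arbitrarily slowly, and the time is $N\log(2N)\,T^{1+o(1)}$ when $\tau=o(\log T)$.
4. **No distributional assumptions.** The rate $O(1/\tau)$ holds for every demand process with a positive long-run rate, in time $2^{O(\tau)}$ times a polynomial in N and T. Independence, ergodicity, moments and spare mean capacity are not needed.

We also show that (A) alone does not permit exact solution in polynomial time unless P = NP, and that (SP) itself cannot be exact. The guarantees are theoretical, since the exponents in 1 and 2 can be large.

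The main idea is to describe the boundary between two intervals by the *capacity that a few recent periods reserve for later demand*. The dimension of this description does not depend on N, whereas the usual dynamic program over inventory vectors is exponential in N. We then show that optimal plans have frequent boundaries at which a coarse description loses little or nothing.

We close this § with the related literature. In a worst-case model without bounds on the costs, LEVI ET AL. (2008) proved strong NP-hardness and gave a 2-approximation for equal capacities. LI (2017) gave a 10-approximation for general capacities. Exact algorithms are known when the items can be ranked by their holding costs (ANILY ET AL. 2009, for equal capacities; EVEN ET AL. 2008, for polynomially bounded demands). For one item, VAN HOESEL and WAGELMANS (2001) gave a fully polynomial approximation scheme, and MEHIRI ET AL. (2026) gave exact algorithms for additively structured capacities. We know of no earlier exact polynomial-time guarantee for (P) under (A). BEIER and VÖCKING (2004) proved a result of this type for the knapsack problem.

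Several of our tools are borrowed. Shortest paths over planning intervals go back to WAGNER and WHITIN (1958) and FLORIAN and KLEIN (1971). Enumerating discretized boundary conditions is how ARORA (1998) went beyond the partitioning method of KARP (1977). The postponement argument of Lemma 2, the backward Lindley process and its exponential bounds all have counterparts in the proof of FEDERGRUEN and MEISSNER (2005).

The model and the heuristic are defined in §2. Asymptotic optimality is treated in §3, exact optimality in §4, and limited shelf lives in §5.

## 2 The model and the class of multi-state heuristics

For item i and period t, let $d_{it}\ge0$ be the demand, $c_{it}$ the unit order cost and $h_{it}$ the holding rate. Let $K_t$ be the setup cost, $C_t$ the capacity, and $D_t=\sum_i d_{it}$. Intervals are sets of integers. We write $D(V)=\sum_{t\in V}D_t$, with abbreviations such as $D[u,v]$ and $D(u,v)$, and likewise for other sequences. Empty sums are zero and logarithms are natural.

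Throughout, there are constants $K^*,h_*,c_*,C_*>0$ and $\Delta\ge0$, independent of N and T, such that

$$0\le K_t\le K^*,\qquad h_{it}\ge h_*,\qquad c_*\le c_{it}\le c_*+\Delta,\qquad C_t\ge C_*. \tag{1}$$

These bounds hold in the model of FEDERGRUEN and MEISSNER (2005), whose lower bounds on costs and capacities we take to be positive.

Let $x_{ist}$, $s\le t$, be the amount of item i ordered in period s for use in period t. Its unit cost is $g_{ist}=c_{is}+\sum_{u=s}^{t-1}h_{iu}$. With $X_s=\sum_{i,t}x_{ist}$, the problem is

$$\text{(P)}\qquad z^*=\min\Big\{\sum_sK_sY_s+\sum_{i,s,t}g_{ist}x_{ist}\ :\ \sum_{s\le t}x_{ist}=d_{it},\ \ X_s\le C_sY_s,\ \ x\ge0,\ \ Y_s\in\{0,1\}\Big\}.$$

It is feasible iff $D[1,t]\le C[1,t]$ for all $t\le T$. All guarantees below concern feasible instances.

The aggregate inventory at the end of period u is $I_u=X[1,u]-D[1,u]$. By (1),

$$z^*\ge c_*D[1,T],\qquad\text{and}\qquad z^*\ge h_*\sum_uI_u\ \text{ in an optimal plan}. \tag{2}$$

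Period s is *idle* if $X_s=0$ and *full* if $X_s=C_s$. In an optimal plan we always take $Y_s=0$ for idle periods.

The probabilistic model of Federgruen and Meissner is as follows.

**(A)** The pairs $(D_t,C_t)$, $t\ge1$, are i.i.d. copies of $(D,C)$, with $0<E(D)<E(C)$ and $E(e^{\theta D})<\infty$ for some $\theta>0$.

Nothing else is assumed. Subject to (1), the costs, the number of items and the division of $D_t$ among the items may depend on T and on the realized pairs.

For real data, our exactness result also uses

**(B)** $\Pr[D>0,\ C>\Phi(D)]>0$, where $\Phi(d)=2\sqrt{2K^*d/h_*}+2(1+\Delta/h_*)\,d$.

The first term of Φ is twice the economic order quantity. Since $\Phi(d)\to0$ as $d\to0$, (B) holds for *all* values of the constants in (1) if $\Pr[0<D<\varepsilon]>0$ for every $\varepsilon>0$. This covers Gamma and Weibull demand, and Normal demand truncated at zero. (B) also holds if C is unbounded and independent of D.

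To define the heuristic, put

$$\gamma=\min\{1,C_*\},\qquad a=\big\lfloor(\Delta+2K^*/\gamma)/h_*\big\rfloor+1 .$$

We treat a as a constant. The heuristic has three integer parameters:

- the number $\tau\ge a$ of free setup variables per interval;
- a resolution $n\ge2a/\gamma$;
- a maximum interval length Λ.

A *state* at the start of period r, $a<r\le T$, is a vector $y=(y_s)_{r-a<s<r}$ with $y_s\in\{0,\frac1n,\frac2n,\dots,n\}$ and $y_s\le C_s$. The entry $y_s$ is the capacity of period s that is reserved for demands due in period r or later. We put $y_s=0$ for all other s. At $r=1$ and $r=T+1$ the only state is 0.

Consider states y at r and y′ at $r'>r$, where $r'-r\le\Lambda$, and where $r'-r\ge a$ unless $r'=T+1$. Their *interval problem* is to meet the demands due in $[r,r')$ at minimum cost, under the following rules.

- A period $s<r$ supplies at most $y_s$ units and is charged no setup cost.
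- A period $s\in[r,r')$ supplies at most $(C_s-y'_s)Y_s$ units and is charged $K_sY_s$.
- For $s\in[r,r')$, we fix $Y_s=1$ if $y'_s>0$ or $s\ge r+\tau$.

If the interval problem is feasible, join $(r,y)$ to $(r',y')$ by an arc whose length is its optimal value. The heuristic (MS) computes a shortest path from $(1,0)$ to $(T+1,0)$ by forward recursion. Its length is denoted $z^{MS}$, and is infinite if there is no path.

**Lemma 1** *Every such path yields a feasible plan whose cost is the length of the path. (MS) takes $O(2^\tau n^{4a}\Lambda^5NT\log(2N\Lambda))$ arithmetic operations.*

**Proof.** Combine the solutions of the interval problems on the path. A period $s\in[r,r')$ supplies at most $(C_s-y'_s)Y_s$ units to its own interval, at most $y'_s$ to the next, and none to any other. Since $y'_s>0$ forces $Y_s=1$, the total is at most $C_sY_s$. Each cost is counted once.

There are $O(T\Lambda n^{4a})$ candidate arcs, each with at most $2^\tau$ setup vectors. A fixed setup vector leaves a transportation problem with at most $\Lambda+a$ supply nodes and $N\Lambda+1$ demand nodes. One demand node absorbs unused supply, and forbidden pairs receive a prohibitive cost. BRENNER (2008) solves a transportation problem with k nodes on one side and m on the other in $O(mk^2(\log m+k\log k))$ time. Here this is $O(N\Lambda^4\log(2N\Lambda))$. ■

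## 3 Almost sure asymptotic optimality

The result of this § is deterministic, so it applies to every sample path of every data process.

**Theorem 1** *Consider a feasible instance satisfying (1), and let $\Lambda=T$.*

*(a) If $n\ge\tau$, then*

$$z^{MS}-z^*\le\frac1\tau\Big[(K^*+\Delta)\,T+\frac{K^*}{h_*}\,z^*\Big].$$

*(b) If all $d_{it}$ and $C_t$ are integers and $n\ge D[1,T]$, then $z^{MS}=z^*$.*

Take $n=\max\{\tau,\lceil2a/\gamma\rceil\}$ in (a). By (2), the relative gap is a.s. $O(1/\tau)$ for any process with $\liminf D[1,T]/T>0$ a.s. Thus any $\tau\to\infty$ with $\tau=O(\log T)$ gives almost sure asymptotic optimality in polynomial time.

The proof needs two lemmas. For a given plan and $s<r$, define

$$f_s(r)=\sum_i\sum_{t\ge r}x_{ist},\qquad F_r(k)=\sum_{s\le r-k}f_s(r).$$

So $F_r(k)$ is the stock that is at least k periods old at the start of period r, and $F_r(1)=I_{r-1}$. For integers $k>\Delta/h_*$, put $q(k)=K^*/(h_*k-\Delta)$. The choice of a gives $q(a)<\gamma/2$.

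**Lemma 2** *Fix an optimal plan, a period r and an integer $k>\Delta/h_*$.*

*(a) If $0<X_r<C_r$, then $F_r(k)=0$.*

*(b) If $X_r=0$ and $C_r>q(k)$, then $F_r(k)\le q(k)$.*

**Proof.** For $s\le r\le t$, (1) gives

$$g_{ist}-g_{irt}\ge h_*(r-s)-\Delta. \tag{3}$$

Postponing a unit counted in $F_r(k)$ to period r therefore saves at least $h_*k-\Delta>0$. In case (a), a positive amount could be postponed without a new setup unless $F_r(k)=0$. In case (b), we can postpone $\min\{F_r(k),C_r\}$ units at a setup cost of at most $K^*$. Optimality forces this minimum to be at most $q(k)<C_r$, so it equals $F_r(k)$. ■

We say that a state y at r *fits* a plan if $F_r(a)=0$ and, for every $s\in(r-a,r)$,

$$f_s(r)\le y_s,\qquad X_s-f_s(r)\le C_s-y_s,\qquad y_s>0\Rightarrow Y_s=1. \tag{4}$$

We call a period r *eligible* for a plan if $C_r-X_r\ge a/n$ and $I_{r-1}\le n$. Since $a/n\le\gamma/2<C_r$, an idle period is eligible unless $I_{r-1}>n$.

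**Lemma 3** *Fix an optimal plan and $1=r_0<r_1<\dots<r_J=T+1$. Suppose that all intervals $[r_j,r_{j+1})$ have length at most Λ, that all but the last have length at least a, and that $r_1,\dots,r_{J-1}$ are eligible. Let $\nu_1$ be the number of these $J-1$ periods at which no state fits the plan. Let $\nu_2$ be the number of idle periods in $\bigcup_j[r_j+\tau,r_{j+1})$. Then*

$$z^{MS}\le z^*+(K^*+\Delta)\nu_1+K^*\nu_2 .$$

**Proof.** Process the $\nu_1$ periods without a fitting state in increasing order. At such a period r, let $y_s=\lfloor nf_s(r)\rfloor/n$ for $s\in(r-a,r)$. This is a state, because $f_s(r)\le\min\{C_s,I_{r-1}\}$. Set $Y_r=1$, and postpone the following units to period r:

- all units counted in $F_r(a)$;
- for each $s\in(r-a,r)$, an amount $f_s(r)-y_s$ of the units counted in $f_s(r)$.

At most $F_r(a)+a/n$ units move. If r is idle, Lemma 2(b) bounds this amount by $\gamma\le C_r$. Otherwise Lemma 2(a) bounds it by $a/n\le C_r-X_r$. In both cases the move is feasible and involves at most one unit in total. By (3), it costs at most $K^*+\Delta$. Afterwards y fits at r, since $f_s(r)=y_s$ and $X_s-f_s(r)$ is unchanged.

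We check that the move does not disturb another boundary $r'\in\{r_1,\dots,r_{J-1}\}$.

- If $r'>r$, then $r\le r'-a$, so units move only among periods $\le r'-a$. Hence $F_{r'}(a)$, $X_{r'}$, and the quantities in (4) at r′ are unchanged. In particular, when r′ is processed they still have their values in the optimal plan, and Lemma 2 applies to them.
- If $r'<r$, then for each $s<r'$ the move does not increase $f_s(r')$ and leaves $X_s-f_s(r')$ unchanged. A state that fits at r′ continues to fit.

Finally, set $Y_s=1$ in the idle periods counted by $\nu_2$, at a cost of at most $K^*\nu_2$. Every interior boundary now has a fitting state. By (4), the part of the plan that serves the demands in $[r_j,r_{j+1})$ is feasible for the interval problem between the states at its two ends. These states therefore form a path whose length is at most the cost of the modified plan. ■

**Proof of Theorem 1.** Fix an optimal plan and choose the boundaries by the following rule, starting from $r_0=1$:

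$$r_{j+1}=\text{the first eligible period in }[r_j+\tau,T],\ \text{ or }T+1\text{ if there is none}. \tag{5}$$

(a) We have $\nu_1\le J-1\le T/\tau$. An idle period r counted by $\nu_2$ is not eligible, so $I_{r-1}>n$. By (2), $\nu_2\le z^*/(h_*n)$. Now apply Lemma 3.

(b) For fixed Y, (P) is a transportation problem with integer data, so we may choose an optimal plan with integer x. At an eligible period r, Lemma 2 gives $F_r(a)<1$, and hence $F_r(a)=0$. The integers $y_s=f_s(r)\le n$ then form a fitting state, so $\nu_1=0$. Since $I_u\le D[1,T]\le n$ for all u, every idle period is eligible and $\nu_2=0$. ■

## 4 Almost sure exact optimality

Under (A), both n and Λ can be polylogarithmic, and in two cases the gap disappears. The following is our main result.

**Theorem 2** *Assume (1) and (A). Let $n=\Lambda=\lceil\log^2T\rceil$ and $a\le\tau\le n/2$. Then (MS) runs in*

$$O\big(2^\tau N\log(2N)\;T(\log T)^{8a+11}\big)$$

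*time. With probability one, the following hold for all sufficiently large T for which (P) is feasible.*

*(a) $z^{MS}-z^*\le(K^*+\Delta)T/\tau$.*

*(b) If all $d_{it}$ and $C_t$ are integers, then $z^{MS}=z^*$, even with $\tau=a$.*

*(c) If (B) holds and $\tau=\lceil\eta\log T\rceil$ for a constant $\eta>0$, then $z^{MS}-z^*=O(T^{1-\kappa\eta}\log^2T)$. Moreover, $z^{MS}=z^*$ if $\eta>1/\kappa$. Here $\kappa>0$ depends only on the distribution of $(D,C)$ and the constants in (1).*

By (2) and the law of large numbers, $z^*$ grows at least linearly in T. The relative gaps announced in §1 follow on dividing by T. In (c), the running time is $N\log(2N)\,T^{1+\eta\log2+o(1)}$.

We begin with the probabilistic estimates. Choose $\bar C$ so large that the truncated capacities $C'_t=\min\{C_t,\bar C\}$ satisfy $E(C'_1)>E(D)$. Put $\sigma=(E(C'_1)-E(D))/4$. The function $\theta\mapsto E\exp\{\theta(D_1-C'_1+2\sigma)\}$ equals 1 at zero and has a negative right derivative there. Fix $\theta>0$ at which it is at most 1. Define the backward Lindley process

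$$W_t=\sup_{v\ge t-1}\big(D[t,v]-C'[t,v]\big),\qquad\text{so that}\qquad W_t=(D_t-C'_t+W_{t+1})^+ . \tag{6}$$

The variable $W_t$ depends only on the pairs with index at least t. For every $x\ge0$ and every interval V,

$$\Pr[W_t>x]\le e^{-\theta x},\qquad \Pr\big[C'(V)-D(V)<\sigma|V|\big]\le e^{-\theta\sigma|V|}. \tag{7}$$

The first bound is the maximal inequality for the nonnegative supermartingale $\exp\{\theta(D[t,v]-C'[t,v])\}$, as in KINGMAN (1964). The second is Chernoff's bound.

**Lemma 4** *Fix an optimal plan, a period u and an integer $k>\Delta/h_*$. Let e be the first period in $[u+k,T]$ that is not full, or $e=T+1$ if there is none. If $e=T+1$ or $C_e>q(k)$, then*

$$I_u\le q(k)+D(u,e)-C[u+k,e-k]. \tag{8}$$

*Moreover, for every u,*

$$I_u\le1+2a\bar C+W_{u+1}. \tag{9}$$

**Proof.** If $e=T+1$, then $I_u=D(u,T]-X(u,T]$ and all periods in $[u+k,T]$ are full, which gives (8).

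Let $e\le T$. A unit ordered by period $e-k$ is either used before e or counted in $F_e(k)$. Lemma 2 therefore gives $X[1,e-k]\le D[1,e)+q(k)$. Also, $X[1,e-k]\ge X[1,u]+C[u+k,e-k]$, because $e-k\ge u$ and the periods in $[u+k,e)$ are full. Together these prove (8).

For (9), take $k=a$, so that $q(a)<\min\{1,C_*\}$. The interval $[u+a,e-a]$ omits fewer than 2a periods of $(u,e)$. Hence $C[u+a,e-a]\ge C'(u,e)-2a\bar C$, and (9) follows from (8) and (6). ■

**Proof of Theorem 2, running time and parts (a) and (b).** The running time follows from Lemma 1.

By (7) and the Borel–Cantelli lemma, a.s. for all large T:

- $W_t\le(3/\theta)\log T$ for all $t\le T+1$;
- $C'(V)-D(V)\ge\sigma|V|$ for every interval $V\subseteq[1,T]$ of length $\lfloor n/2\rfloor$.

Fix an optimal plan. By (9), all its inventories are at most $\bar I=1+2a\bar C+(3/\theta)\log T$. For large T we have $\bar I\le n$, so

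$$\text{every idle period is eligible.} \tag{10}$$

Suppose an interval $V\subseteq[1,T]$ of length $\lfloor n/2\rfloor$ has no eligible period. Then $X_s>C_s-a/n$ throughout V, and

$$C'(V)-a/2\le X(V)\le D(V)+\bar I .$$

This gives $\sigma\lfloor n/2\rfloor\le a/2+\bar I$, which is false for large T. Hence

$$\text{every interval of length }\lfloor n/2\rfloor\text{ in }[1,T]\text{ contains an eligible period.} \tag{11}$$

By (11), rule (5) produces intervals of length at most $\tau+n/2\le\Lambda$. By (10), $\nu_2=0$. Lemma 3 with $\nu_1\le T/\tau$ proves (a). For (b), choose an integer optimal plan. Then $\nu_1=0$, as in the proof of Theorem 1(b). ■

For real data, the quantities $f_s(r)$ need not lie on the grid. We look instead for boundaries at which they can be rounded *up* at no cost. Call a period $r>a$ *free* for an optimal plan if

$$X_r>0,\qquad I_{r-1}\le n,\qquad C_s-X_s\ge a/n\ \text{ for all }s\in(r-a,r].$$

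A free period is eligible, and a state fits there. Indeed, $F_r(a)=0$ by Lemma 2(a). The values $y_s=\lceil nf_s(r)\rceil/n$ are at most n, and the slack in period s ensures that $y_s\le C_s$ and that (4) holds.

We now find a pattern in the aggregate data that forces a free period, whatever the costs. Assume (B). Whenever $D>0$ and $C>\Phi(D)$, some rational $d\in[D,2D)$ has $C\ge\Phi(d)$. There are countably many rationals, so we can fix $d>0$ with

$$\Pr[d/2<D\le d,\ C\ge\Phi(d)]>0 .$$

Put $k=\lceil\Delta/h_*+\sqrt{K^*/(2dh_*)}\,\rceil$. Then

$$q(k)\le\sqrt{2K^*d/h_*},\qquad 2kd\le\sqrt{2K^*d/h_*}+2(1+\Delta/h_*)d,$$

and so $q(k)+2kd\le\Phi(d)$.

Call period t *light* if $d/2<D_t\le d$ and $C_t\ge q(k)+2kd$. This event has probability $p_0>0$. In a light period, $C_t>q(k)$ and $C_t-D_t\ge d$. Define the constants

$$Q=q(k)+2(k-1)d,\qquad m_1=\lceil2Q/d\rceil,\qquad m_2=k+1+\lfloor(1+2a\bar C)/d\rfloor,\qquad w=a+m_1+m_2 .$$

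Call $t>w$ a *marker* if $W_t=0$ and all periods in $[t-w,t)$ are light.

**Lemma 5** *If $t\le T$ is a marker and $n\ge\max\{Q,a/d\}$, then every optimal plan has a free period in $[t-w,t)$.*

**Proof.** By (9), $I_{t-1}\le1+2a\bar C$. Let $u\in[t-w,t-m_2]$. If all periods in $[u+k,t)$ were full, each would raise the inventory by at least d. This would give $I_{t-1}\ge(m_2-k)d>1+2a\bar C$, a contradiction.

The period e of Lemma 4 therefore precedes t, and all periods in $[u,e]$ are light. The interval $[u+k,e-k]$ omits at most $2(k-1)$ periods of $(u,e)$, and capacity exceeds demand in the others. By (8), for every $u\in[t-w,t-m_2]$,

$$I_u\le Q\qquad\text{and}\qquad X_u\le I_u+D_u\le Q+d\le C_u-d. \tag{12}$$

Let $u_0=t-w+a$, so that $u_0+m_1=t-m_2$. The demand in $(u_0,u_0+m_1]$ exceeds $m_1d/2\ge Q\ge I_{u_0}$. Some period r in this interval therefore has $X_r>0$. Inequalities (12) hold throughout $[r-a,r]$, so r is free. ■

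Call an interval V *unmarked* if there is no marker t with $[t-w,t]\subseteq V$. The events "t is a marker" are dependent, since $W_t$ looks arbitrarily far ahead. We handle this by reading the data backwards.

**Lemma 6** *There are constants $B,\kappa>0$ such that $\Pr[V\text{ is unmarked}]\le Be^{-\kappa|V|}$ for every interval V.*

**Proof.** Let V have length L and last period v. Let Z be the number of *zeros* in V, that is, of periods $t\in V$ with $W_t=0$. By (6),

$$W_t-W_{t+1}\le D_t-C'_t+\bar C\,\mathbf 1\{W_t=0\}.$$

Summing over V gives $\bar CZ\ge C'(V)-D(V)-W_{v+1}$. By (7), $Z\ge\sigma L/(2\bar C)$ except with probability at most $2e^{-\theta\sigma L/2}$.

Let $t_1$ be the last zero in V, and let $t_{i+1}$ be the last zero in V that is at most $t_i-w$. Put $j=\lceil\sigma L/(2\bar Cw)\rceil-1$. Each interval $(t_i-w,t_i]$ holds at most w zeros. So if $Z\ge\sigma L/(2\bar C)>jw$, then $t_1,\dots,t_{j+1}$ all exist, and $[t_i-w,t_i]\subseteq V$ for $i\le j$. If V is also unmarked, none of $t_1,\dots,t_j$ is a marker.

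For $t>w$, consider the event that $t_i=t$ and none of $t_1,\dots,t_{i-1}$ is a marker. It depends only on the pairs with index at least t, because $t_{i-1}-w\ge t$. Conditional on this event, the periods in $[t-w,t)$ are all light with probability $p=p_0^w$. By induction on i, the probability that $t_j$ exists, exceeds w, and none of $t_1,\dots,t_j$ is a marker is at most $(1-p)^j$. Therefore

$$\Pr[V\text{ is unmarked}]\le2e^{-\theta\sigma L/2}+e^{-pj},$$

and $j\ge\sigma L/(2\bar Cw)-1$. ■

**Proof of Theorem 2(c).** Let $U(T,L)$ be the number of unmarked intervals of length L in $[1,T]$, and let $L(T)=\tau-a+1$. Take T large enough for (10), (11) and Lemma 5 to apply, and fix an optimal plan. Starting from $r_0=1$, choose the boundaries as follows.

1. If $r_j+\tau>T$, put $r_{j+1}=T+1$.
2. Otherwise, if $[r_j+a,r_j+\tau]$ contains a free period, take one as $r_{j+1}$.
3. Otherwise, use rule (5).

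By (11) all intervals have length at most Λ, and by (10) $\nu_2=0$. Only case 3 can contribute to $\nu_1$. In that case $[r_j+a,r_j+\tau]$ is unmarked, by Lemma 5, and these intervals are distinct for distinct j. Lemma 3 gives

$$z^{MS}-z^*\le(K^*+\Delta)\,U(T,L(T)). \tag{13}$$

The count U is nondecreasing in T and nonincreasing in L. For $2^m\le T<2^{m+1}$, it follows that

$$U(T,L(T))\le U_m:=U(2^{m+1},L(2^m)).$$

Lemma 6 gives $E(U_m)=O(2^{m(1-\kappa\eta)})$. By Markov's inequality and the Borel–Cantelli lemma, $U_m\le m^2E(U_m)$ a.s. for all large m. Thus $U(T,L(T))=O(T^{1-\kappa\eta}\log^2T)$ a.s. If $\kappa\eta>1$, this integer is eventually zero. Both claims now follow from (13). ■

We end this § by showing that neither the change of heuristic nor a hypothesis beyond (A) can be avoided.

First, (SP) cannot be exact. Take one item with $D_t=c_{1t}=h_{1t}=1$ and $C_t=7$, and let $\tau\ge2$. Let $K_t=3$ in periods $\tau+1,2\tau+1,\dots$, and $K_t=\frac12$ otherwise. These data are integer in demands and capacities, and they satisfy (A) and (B). (SP) ends each interval without stock and orders in every period, so it pays every expensive setup. Carrying one unit across each boundary instead saves 2. Hence $z^{SP}-z^*\ge2(\lceil T/\tau\rceil-1)$.

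Second, (A) allows constant aggregate data and places no restriction on their division among the items. This already makes exact solution hard.

**Proposition 1** *(P) is NP-hard for rational data with $N=4$, $D_t=2$, $C_t=4$, $h_{it}=1$, $K_t\in[1,2]$ and $c_{it}\in[7,12]$.*

**Proof.** We reduce from PARTITION (GAREY and JOHNSON 1979). Given positive rationals $v_1,\dots,v_m$ with sum $\frac12$, the question is whether some subset sums to $\frac14$. Put $v_0=0$.

Create blocks $j=0,\dots,m$ of three periods each. The items are an even and an odd *chain* item, a *filler* item and a *small* item. The unit order costs in block j are:

| item | first period | second period | third period |
|---|---|---|---|
| chain item with the parity of j | 10 | 12 | 12 |
| other chain item | 7 | 12 | 12 |
| filler | 12 | 10 | 11 |
| small | 9 | 10 | 12 |

The setup cost is $1+v_j/2$ in the second period of block j, and 1 in the other two periods.

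In each of the first two periods of block j, the demand is 2 units of the chain item with the parity of j. In the third period, it is $v_j$ small units and $2-v_j$ filler units. There is one exception: in the second period of block 0, a quarter unit of the chain demand is replaced by filler.

For a demand in block j, the unit cost $g_{ist}$ is minimized by exactly the following order periods, as far as they exist and are not after the due date:

- for a chain item, the first periods of blocks $j-1$ and j;
- for filler, the second and third periods of block j;
- for the small item, the first and second periods of block j.

Any other period carries a surcharge of at least 1 per unit. Subtract from the objective the constant $2(m+1)$ and the minimum variable cost of all demands. Call the result the *net cost*.

Suppose that $k_1$ first periods have no setup, and that $k_2$ blocks have no setup in either of their other two periods. At least $(4k_1-\frac14)^+$ chain units and $\frac32k_2$ filler units are surcharged. The net cost is then at least $(4k_1-\frac14)^+-k_1+k_2/2$. This is at least $\frac12$ unless $k_1=k_2=0$.

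Now let $k_1=k_2=0$, and let S be the set of blocks with no setup in the second period. The chain demand, which totals $4(m+1)-\frac14$, and the small demands of the blocks in S avoid a surcharge only in first periods. These have total capacity $4(m+1)$. The net cost is therefore at least

$$\tfrac12\big(\tfrac12-v(S)\big)+\big(v(S)-\tfrac14\big)^+=\tfrac18+\tfrac12\big|v(S)-\tfrac14\big| .$$

Conversely, suppose $S\subseteq\{1,\dots,m\}$ has $v(S)=\frac14$. Set up every first period, the third period of each block in S, and the second period of every other block. In each block, order the filler at the later setup. Order the small item in the first period if $j\in S$, and in the second otherwise. For $j\ge1$, order $v(S\cap[j,m])$ units of block j's chain demand in the first period of block $j-1$. Order all remaining chain demand in the first period of its own block.

Every first period then supplies exactly 4 units, the other periods supply fewer, and no surcharge is paid. The net cost is $\frac18$. Thus the minimum net cost is $\frac18$ iff the PARTITION instance has a solution. ■

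## 5 Products with limited shelf life

Suppose that item i may be stored for at most $\lambda_i$ periods, so that $x_{ist}=0$ whenever $t-s>\lambda_i$. We impose the same restriction in the interval problems of (MS). Theorem 3 of FEDERGRUEN and MEISSNER (2005) gives asymptotic optimality for a common shelf life, assuming a strongly ergodic process with spare mean capacity.

**Theorem 3** *Theorems 1 and 2 remain valid with arbitrary item-dependent shelf lives, for instances that are feasible under these restrictions.*

**Proof.** A shelf life only forbids additional pairs in the transportation problems. Lemma 1 and the existence of an integer optimal plan are therefore unaffected. Plans are modified only in Lemmas 2 and 3, where units are postponed and setups are added. Neither operation increases a storage time. The remaining arguments use only these lemmas, the inventory balance and the aggregate data. ■

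In particular, almost sure asymptotic optimality with limited shelf lives needs only (1) and a positive long-run demand rate. Dropping ergodicity has a price: with $\Lambda=T$, the bound of Lemma 1 is a polynomial of higher degree in T than the bounds of Federgruen and Meissner.

## References

ANILY, S., M. TZUR, L. WOLSEY. 2009. Multi-item lot-sizing with joint set-up costs. *Mathematical Programming* **119** 79–94.

ARORA, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* **45** 753–782.

BEIER, R., B. VÖCKING. 2004. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* **69** 306–329.

BRENNER, U. 2008. A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Operations Research Letters* **36** 408–413.

EVEN, G., R. LEVI, D. RAWITZ, B. SCHIEBER, S. SHAHAR, M. SVIRIDENKO. 2008. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. *ACM Transactions on Algorithms* **4**(3).

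FEDERGRUEN, A., J. MEISSNER. 2005. Probabilistic analysis of multi-item capacitated lot sizing problems. Working paper, November 2004, revised April 2005.

FEDERGRUEN, A., J. MEISSNER, M. TZUR. 2007. Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research* **55** 490–502.

FLORIAN, M., M. KLEIN. 1971. Deterministic production planning with concave costs and capacity constraints. *Management Science* **18** 12–20.

FLORIAN, M., J. LENSTRA, A. RINNOOY KAN. 1980. Deterministic production planning: algorithms and complexity. *Management Science* **26** 669–679.

GAREY, M., D. JOHNSON. 1979. *Computers and Intractability*. Freeman, San Francisco.

KARP, R. 1977. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research* **2** 209–224.

KINGMAN, J. 1964. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* **60** 359–361.

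LEVI, R., A. LODI, M. SVIRIDENKO. 2008. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research* **33** 461–474.

LI, S. 2017. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. *Proceedings of SODA 2017*; arXiv:1610.02056.

MEHIRI, E.-M., N. ABSI, E. SUZANNE. 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

VAN HOESEL, C., A. WAGELMANS. 2001. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research* **26** 339–357.

WAGNER, H., T. WHITIN. 1958. Dynamic version of the economic lot size model. *Management Science* **5** 89–96.
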